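# Online Right-sizing with Switching Cost Offset: A Small Stored Surplus Gives a Logarithmic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zheng and Shroff introduced a switching cost offset into the right-sizing of $N$ heterogeneous data centers: in each slot, each data center may activate some servers for free. Their competitive ratio requires linear operational costs and depends on the cost parameters, and they left convex costs open. We show that a small stored surplus removes both restrictions. We assume fractional server counts, known capacities, and non-decreasing convex Lipschitz operational costs. Suppose the online algorithm receives a fraction $\sigma\in(0,1]$ more offset than the offline optimum and keeps this surplus in lossless stores of unlimited size. Then the optimal competitive ratio, allowing an additive constant, is $\Theta(\log N+1/\sigma)$, and it is $(1+o(1))\ln N$ for fixed $\sigma$. Without the surplus, or with bounded stores, no ratio holds for all inputs. However, stores of size logarithmic in $1/\delta$ add only a fraction $\delta$ of the value of the surplus to the cost. The upper bound follows from a general theorem on joint load balancing, right-sizing and storage control under adversarial prices and renewable supply.

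## I. Introduction

Operators of geographically distributed data centers save energy by moving work between sites and putting idle servers to sleep. Waking a server is costly, so a good decision depends on future workload, prices and renewable supply, all of which are hard to forecast.

Lin et al. [2], [3] modeled this problem as online convex optimization with switching costs. Zhang, Zheng and Shroff [1] added a *switching cost offset*, a time-varying number of activations that local renewable energy or storage makes free. For linear operational costs, they obtained a competitive ratio that depends on the offsets, the unit costs, the switching costs and the range of the demand. They believed that dependence on such parameters is unavoidable, and they left the case of convex operational costs open.

The difficulty is that an unused offset expires. An offline schedule uses it only when demand is coming. An online algorithm must either keep servers idling or pay for activations later. In this paper, we ask whether storage can replace this foresight. The question is not a single-site one, because load can move between data centers while stored energy cannot.

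All our results concern fractional server counts, known capacities, and lossless stores without rate limits. Local costs are non-decreasing, convex and Lipschitz, and guarantees allow an additive constant. The contributions are as follows.

1. We give the online algorithm a fraction $\sigma\in(0,1]$ more offset and let it store this surplus without limit. Against the offline optimum of [1], the optimal competitive ratio is then $\Theta(\log N+1/\sigma)$, and $(1+o(1))\ln N$ for fixed $\sigma$. It does not depend on the costs, offsets, demands or horizon. Both the surplus and the storage are necessary. With finite stores, the extra cost decays exponentially in their size (Theorems V.1 and V.2).

2. We treat the joint problem in which every site has its own store, renewable supply and grid price, all adversarial (Theorem IV.1). Without offsets, our algorithm matches an offline operator whose operational costs and energy are inflated by $1+O(\varepsilon)$ and whose switching energy is inflated by $O(\varepsilon^{-1}\log N+\varepsilon^{-2})$. For prices in $[\delta,1]$, each store is $O(\varepsilon^{-1}\log(1/\delta))$ times the offline store plus one full activation at the inflated cost. The additional loss is $\delta$ per unit of renewable supply.

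3. We show that this switching factor is optimal up to a constant when $\ln N\ge1/\varepsilon$, and that the storage factor is optimal when the offline store is the dominant term (Theorem VI.1).

Section II reviews related work and Section III gives the model. Section IV presents the algorithm and the general theorem. Section V applies it to the offset problem, Section VI gives further lower bounds, and Section VII concludes.

## II. Related Work

Without offsets, the greedy algorithm is $(1+\beta/e_0)$-competitive, where $\beta$ is the largest unit switching cost and $e_0$ is the smallest unit operational cost [3]. Albers and Quedenfeld [6] obtained ratios linear in the number of server types for integral server counts. Convex function chasing has a ratio linear in the dimension [7], and positive bodies can be chased with a logarithmic ratio if packing constraints are relaxed [8]. These results use metric switching costs. A cost with an offset violates the triangle inequality.

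The algorithms of [1] use the entropic regularization of Buchbinder, Chen and Naor [4]. The closest work to ours in technique is that of Bansal and Coester [5] on allocating a fixed resource on a weighted star under convex costs. They proved a ratio of $O(\log N)$, and a refinement with factor $1+\varepsilon$ on service costs. We take from them the ideas of multiplicative updates relative to a moving baseline and of a truncated entropy potential. We claim no novelty for logarithmic ratios in the absence of offsets and storage. Our baseline rule and potential are designed to absorb offsets and to allow switching weights that each site changes on its own.

For a single store with price ratio $\theta$ and no augmentation, the optimal ratio is $\Theta(\sqrt\theta)$ [9], [10], and it becomes $\Theta(\theta)$ with abundant renewable supply [9]. Lyapunov methods are near-optimal for large stores under stochastic inputs [11]. Lechowicz et al. combine switching costs with a long-term demand constraint [12] or a single store [13], with ratios that depend on the price range.

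Prices exponential in the remaining capacity, and the resulting logarithmic capacity requirement, go back to Awerbuch, Azar and Plotkin [14]. Our comparison is a form of resource augmentation [15], and a battery is used this way for offline scheduling in [16]. Two of our lower bounds adapt standard arguments for task systems and expert advice [17], [18].

## III. System Model

Data center $i$ has a known capacity $M_i>0$ and switching coefficient $\beta_i>0$. In slot $t=1,\dots,T$, the load balancer chooses $s(t)\in S=\prod_i[0,M_i]$, with $s(0)=0$. The operational cost $f_{i,t}:[0,M_i]\to[0,\infty)$ is non-decreasing, convex and Lipschitz. No uniform bound on the Lipschitz constants is assumed.

**The offset problem.** Given demands $D(t)\le\sum_iM_i$ and offsets $r_i(t)\ge0$, the problem of [1] is

$$
\mathrm{OPT}=\min\sum_{t,i}\Big[f_{i,t}(s_i(t))+\beta_i\big(s_i(t)-s_i(t-1)-r_i(t)\big)^+\Big]\quad\text{s.t.}\quad\sum_is_i(t)\ge D(t).\tag{1}
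$$

If there are no capacities, one may take $M_i=\max_tD(t)$, which [1] also assumes known.

**The model with storage.** In general, slot $t$ reveals $f_{i,t}$, $r_i(t)$ and the following data:

- An energy draw $d_{i,t}$, with the same properties as $f_{i,t}$.
- A storable harvest $h_i(t)\ge0$ and a grid price $\pi_i(t)\in(0,1]$.
- A joint cost $g_t:S\to[0,\infty]$ that is convex, lower semicontinuous, non-increasing in each coordinate, and not identically infinite.

The joint cost can be the indicator of a demand constraint, or the least delay cost of routing work from several sources to the active servers.

Site $i$ uses the energy
$$E_i(t)=d_{i,t}(s_i(t))+\beta_i\big(s_i(t)-s_i(t-1)-r_i(t)\big)^+.$$
It buys $v_i(t)\ge0$ and keeps $z_i(t)$ in a store of size $Z_i$, subject to

$$
0\le z_i(t)\le Z_i,\qquad z_i(t)\le z_i(t-1)+h_i(t)+v_i(t)-E_i(t).\tag{2}
$$

The total cost is
$$C=\sum_t\Big[g_t(s(t))+\sum_i\big(f_{i,t}(s_i(t))+\pi_i(t)v_i(t)\big)\Big].$$
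An online algorithm sees the data of slot $t$, but nothing later, before acting in that slot. It is $\Gamma$-competitive if $C\le\Gamma\cdot\mathrm{OPT}+\text{const}$, with a constant independent of the input sequence.

**The benchmark.** For $\rho=(\rho_1,\rho_2,\rho_3)$, let $\mathrm{OPT}_\rho(B)$ be the least offline cost with stores of sizes $B_i$ and any initial levels, when $f_{i,t}$ and $g_t$ are multiplied by $\rho_1$ and the energy use is

$$
\rho_1d_{i,t}(s_i(t))+\rho_2\beta_i\big(s_i(t)-s_i(t-1)-r_i(t)\big)^++\rho_3\beta_ir_i(t).
$$

Replacing $r_i(t)$ by $\min\{r_i(t),M_i\}$ changes no switching energy and does not increase $\mathrm{OPT}_\rho(B)$. In Section IV we therefore assume $r_i(t)\le M_i$.

**Table I. Notation for the algorithm and its analysis**

| Symbol | Meaning |
|---|---|
| $x_i$ | Virtual number of active servers |
| $b_i$, $p_i=x_i-b_i$ | Baseline and excess over it |
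| $w_i$ | Shadow price of stored energy |
| $u_i$, $c_i$, $\nu_i$ | Rates of activation, consumption and purchase |
| $y_i$, $z_i^*$, $v_i^*$ | Servers, store level and purchase of the benchmark |

## IV. Online Regularization Algorithm with Storage

### A. The Algorithm

Fix $\varepsilon\in(0,1/2]$, $\eta>0$ and finite $B_i\ge0$. Fix $\delta\in[0,1)$ no larger than any price, and a positive $w_0\in[\delta,1]$. Put

$$
\lambda=1-\varepsilon,\qquad\tau=e^{-1-1/\varepsilon},\qquad\Lambda=\ln\frac N{\varepsilon\tau}=\ln\frac N\varepsilon+1+\frac1\varepsilon,\qquad\kappa=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2,
$$

$$
\rho_1=\kappa(1+\eta),\qquad\rho_2=\kappa\Big(1+\frac1\eta\Big)\Lambda,\qquad\rho_3=\frac\kappa{\varepsilon\eta},\qquad V_i=\frac{B_i+4\rho_2\beta_iM_i}\varepsilon.\tag{3}
$$

Note that $\rho_3\le\rho_2$.

Within a slot we drop the index $t$. Extend $f_i$ and $d_i$ to $\mathbb R$, as constants to the left of $0$ and linearly, with their last slopes, to the right of $M_i$. With $L=\max_i(\beta_i+\operatorname{Lip}f_i+\operatorname{Lip}d_i)$, define on $\mathbb R^N$

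$$
\tilde g(x)=\min_{s\in S}\Big\{g(s)+L\sum_i(s_i-x_i)^+\Big\}.\tag{4}
$$

This function is non-negative, convex, non-increasing and Lipschitz. It is at most $g$ on $S$, and it does not depend on $x_i$ when $x_i\ge M_i$. Since $g$ is non-increasing, for $x\in S$ the minimum is attained at some $s\ge x$.

The algorithm values energy at site $i$ at the price $w_i$, which gives the local cost
$$\varphi_i(s)=f_i(s)-f_i(0)+w_i\big(d_i(s)-d_i(0)\big).$$
For subgradients $\gamma_i\in\partial\varphi_i(x_i)$ and $-a\in\partial\tilde g(x)$, so that $\gamma_i,a_i\ge0$, let

$$
Q=\tilde g(x)+\sum_ja_jp_j,\qquad\chi_i=\min\{1,(2-x_i/M_i)^+\},\qquad m_i=a_ip_i+\chi_i\frac{\varepsilon Q}N,
$$

$$
u_i=\frac{\eta\,m_i}{w_i\beta_i},\qquad c_i=d_i(x_i)+\beta_iu_i.
$$

The virtual state follows the flow

$$
\begin{aligned}
x_i'&=u_i-\frac\eta{w_i\beta_i}\gamma_ip_i,\\
b_i'&=\frac{\varepsilon\eta}{w_i\beta_i}\big(\gamma_ip_i-\lambda\varphi_i(x_i)\big),\\
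V_iw_i'&=w_ic_i-w_i\nu_i-(w_i-\delta)h_i,
\end{aligned}\tag{5}
$$

where the purchase rate $\nu_i\ge0$ vanishes unless $w_i=\pi_i$. The Appendix shows that (5) has a Lipschitz solution that preserves

$$
0\le b_i\le x_i\le2M_i,\qquad\delta\le w_i\le\pi_i,\qquad w_i>0.\tag{6}
$$

Any such solution may be used. All integrals below are over the unit time interval of the flow.

> **Algorithm 1: Online Regularization with Storage**
>
> Start with $x_i=b_i=0$ and $w_i=w_0$. In each slot, for all $i$:
>
> 1. *Slide.* Add $r_i$ to both $x_i$ and $b_i$. If now $x_i>M_i$, set $b_i\leftarrow\min\{b_i+\varepsilon(x_i-M_i),M_i\}$ and then $x_i\leftarrow M_i$.
> 2. *Top up.* If $w_i>\pi_i$, buy $V_i\ln(w_i/\pi_i)$ and set $w_i\leftarrow\pi_i$.
> 3. *Flow.* Run (5) for one unit of time and buy $\int\nu_i$.
> 4. *Commit.* Let $\bar x_i=\int\min\{x_i,M_i\}$. Output a minimizer $s(t)\ge\bar x$ of (4) at $\bar x$. Buy a further $(\beta_i+\operatorname{Lip}d_i)(s_i(t)-\bar x_i)$.

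Step 1 accepts every free activation and moves the baseline with it, so the offline schedule cannot use the offset to get ahead. This causes idling, and the baseline rule limits its amortized cost to $\rho_3w_i\beta_ir_i$. That is the value of $\rho_3\beta_ir_i$ units of stored energy, whatever the current price $w_i$.

### B. Performance Guarantee

**Theorem IV.1.** *In the model of Section III, with the parameters above, give Algorithm 1 stores of size $Z_i=V_i\ln(1/\delta)+\beta_iM_i$, unlimited if $\delta=0$, and initial levels $V_i\ln(1/w_0)$. Then it is feasible, and on every input*

$$
C\le\mathrm{OPT}_\rho(B)+\delta\sum_{t,i}h_i(t)+2w_0\sum_iV_i.
$$

We first relate the real decisions to the flow. Write $F(x)=\tilde g(x)+\sum_if_i(x_i)$.

**Lemma IV.2.** *Algorithm 1 satisfies (2). Its cost in a slot is at most the cost of Step 2 plus $\int\big(F(x)+\sum_i\pi_i\nu_i\big)$.*

*Proof.* Fix a site and omit its index. Let $\hat x=\min\{x,M\}$, with values $\hat x^0(t)$ and $\hat x^1(t)$ at the start and end of the flow in slot $t$. Define a reserve
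$$\ell(t)=\beta\big(\hat x^1(t)-\bar x(t)\big)^+\in[0,\beta M].$$
All these quantities are zero at $t=0$.

Step 1 gives $\hat x^0(t)\le\hat x^1(t-1)+r(t)$, so
$$\beta\big(\bar x(t)-\bar x(t-1)-r(t)\big)^+\le\beta\big(\bar x(t)-\hat x^0(t)\big)^++\ell(t-1).$$
The continuous path $\hat x$ passes through its average, and its upward variation is at most $\int u$. Hence
$$\beta\big(\bar x(t)-\hat x^0(t)\big)^++\ell(t)\le\beta\int u.$$
We also have $s(t-1)\ge\bar x(t-1)$, and $d(\bar x)\le\int d(x)$ by convexity and monotonicity. Together these give

$$
E(t)+\ell(t)-\ell(t-1)\le\int c+(\beta+\operatorname{Lip}d)\big(s(t)-\bar x(t)\big).
$$

The quantity $V\ln(1/w)$ lies in $[0,V\ln(1/\delta)]$. In Step 2 it grows by the amount bought. In the flow its derivative is $\nu-c+(1-\delta/w)h\le\nu-c+h$. So the level $z(t)=V\ln(1/w)+\ell(t)$, with $w$ taken at the end of slot $t$, satisfies (2).

Finally, prices are at most $1$. By the choice of $L$, the costs $g(s)+\sum_if_i(s_i)$ and the purchases of Step 4 add up to at most
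$$g(s)+L\|s-\bar x\|_1+\sum_if_i(\bar x_i)=F(\bar x)\le\int F(\hat x)\le\int F(x).\qquad\blacksquare$$

Next we introduce a truncated relative entropy. For $q\in\mathbb R$ and $p\ge0$, let

$$
\psi(q,p)=\max_{\tau\le\xi\le N/\varepsilon}\big\{q\ln(\xi/\tau)-(\xi-\tau)p\big\}.
$$

We have $0\le\psi\le\Lambda q^+$, and $\psi$ is non-decreasing and $\Lambda$-Lipschitz in $q$. Every maximizer $\xi$ satisfies the first-order conditions

$$
\xi>\tau\ \Rightarrow\ q\ge\xi p,\qquad\qquad\xi<N/\varepsilon\ \Rightarrow\ q\le\xi p.\tag{7}
$$

Suppose $q=y-b$ and $p=x-b$, where $y$ is fixed and $x,b$ are Lipschitz in time. For fixed $\xi$, the difference between $\psi$ and the expression in braces is non-negative, and it vanishes when $\xi$ is a maximizer. Thus, at almost every time and for any maximizer,

$$
\psi'=-(\xi-\tau)x'-R(\xi)b',\qquad\text{where }R(\xi)=\ln(\xi/\tau)-\xi+\tau.\tag{8}
$$

The following calculus facts are proved in the Appendix.

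**Lemma IV.3.** *Let $A(\xi)=\xi-\tau-\varepsilon R(\xi)$.*

1. *For all $\xi>0$, we have $\lambda\varepsilon R(\xi)\le1$.*
2. *For $\xi\in[\tau,1]$, we have $R(\xi)\ge0$ and $A(\xi)\le\lambda\varepsilon R(\xi)(\xi-1)\le0$.*
3. *For $\xi\ge1$, we have $A(\xi)\le(1+\varepsilon)(\xi-1)$.*

Set $K_2=(1+\varepsilon)/(\lambda\eta)$ and $K_1=(1+\varepsilon+K_2)/\lambda$. From (3),

$$
(1+\varepsilon)\eta K_1\le\rho_1,\qquad\Lambda K_1\le\rho_2,\qquad(1+1/\varepsilon)K_2\le\rho_3.\tag{9}
$$

For $y\in S$, define $\psi_i=\psi(y_i-b_i,p_i)$ and
$$G_i=\beta_i\big[K_1\psi_i+K_2(x_i+b_i/\varepsilon)\big].$$
This potential involves only site $i$ and does not involve any price. This is what will let each site change its price independently.

**Lemma IV.4.** *For fixed $y\in S$, almost everywhere along the flow,*

$$
\sum_iw_iG_i'+(1+\varepsilon)\Big[F(x)+\sum_iw_ic_i\Big]\le\rho_1\Big[F(y)+\sum_iw_id_i(y_i)\Big].
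$$

*Proof.* Let $q_i=y_i-b_i$, and let $\xi_i$ be a maximizer for $\psi_i$. Substituting (5) in (8) gives

$$
\frac{w_i\beta_i}\eta\psi_i'=-(\xi_i-\tau)m_i+I_i,\qquad I_i=A(\xi_i)\gamma_ip_i+\lambda\varepsilon R(\xi_i)\varphi_i(x_i).
$$

*The local terms.* We claim that $I_i\le(1+\varepsilon)\varphi_i(y_i)$. If $\xi_i=\tau$, then $I_i=0$. Otherwise (7) gives $y_i-x_i\ge(\xi_i-1)p_i$, so by convexity
$$\varphi_i(x_i)+\gamma_ip_i(\xi_i-1)\le\varphi_i(y_i).$$
If $\xi_i\le1$, Lemma IV.3 yields $I_i\le\lambda\varepsilon R(\xi_i)\varphi_i(y_i)\le\varphi_i(y_i)$. If $\xi_i>1$, it yields
$$I_i\le(1+\varepsilon)\gamma_ip_i(\xi_i-1)+\varphi_i(x_i)\le(1+\varepsilon)\varphi_i(y_i).$$

*The activation terms.* We claim that $\sum_i\xi_im_i\ge Q-\tilde g(y)$. All summands are non-negative. If some site has $\xi_i=N/\varepsilon$ and $\chi_i=1$, its summand alone is at least $Q$.

Otherwise every site satisfies $\xi_im_i\ge a_iq_i$. When $\xi_i<N/\varepsilon$, this follows from (7). When $\chi_i<1$, we have $x_i>M_i$ and hence $a_i=0$. Convexity of $\tilde g$ now gives
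$$\sum_ia_iq_i=\sum_ia_ip_i+a\cdot(y-x)\ge Q-\tilde g(y),$$
which proves the claim.

Let $m=\sum_im_i$. By definition, $m+\tilde g(x)\le(1+\varepsilon)Q$. The inequality $e^{1+k}\ge k+k^2$ at $k=1/\varepsilon$ gives $\frac1{1+\varepsilon}-\tau\ge\lambda$. Therefore
$$\sum_i(\xi_i-\tau)m_i\ge\lambda\big(m+\tilde g(x)\big)-\tilde g(y).$$

*Combining the terms.* Put $W=\sum_iw_i\beta_iu_i=\eta m$ and $Y=\tilde g(y)+\sum_i\varphi_i(y_i)$. We have shown that

$$
\sum_iw_i\beta_i\psi_i'\le(1+\varepsilon)\eta Y-\lambda W-\lambda\eta\,\tilde g(x).
$$

The baseline rule in (5) gives the identity

$$
\sum_iw_i\beta_i(x_i+b_i/\varepsilon)'=W-\lambda\eta\sum_i\varphi_i(x_i).
$$

Add these with weights $K_1$ and $K_2$. Since $\lambda K_1-K_2=\lambda\eta K_2=1+\varepsilon$ and $K_1\ge K_2$, (9) gives

$$
\sum_iw_iG_i'+(1+\varepsilon)\Big[W+\tilde g(x)+\sum_i\varphi_i(x_i)\Big]\le\rho_1Y.
$$

As $\rho_1\ge1+\varepsilon$, we may add $\sum_i(f_i(0)+w_id_i(0))\ge0$ both inside the bracket and to $Y$. This gives the lemma. ∎

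*Proof of Theorem IV.1.* Let $(y,z^*,v^*)$ be a feasible benchmark solution of finite cost. We run it alongside the algorithm. In Step 1 of slot $t$, the value $y_i$ jumps to $y_i(t)$, and $z_i^*$ drops by

$$
J_i=\rho_2\beta_i\big(y_i(t)-y_i(t-1)-r_i\big)^++\rho_3\beta_ir_i\le\rho_2\beta_iM_i.
$$

The last inequality uses $\rho_3\le\rho_2$ and $r_i\le M_i$. During the flow, $z_i^*$ moves linearly to $z_i^*(t)$. It stays in $[-\rho_2\beta_iM_i,B_i]$, and feasibility gives

$$
(z_i^*)'\le h_i+v_i^*-\rho_1d_i(y_i).\tag{10}
$$

Define
$$P_i=G_i+z_i^*+\rho_2\beta_iM_i\ge0,\qquad\Theta=\sum_iw_i(V_i+P_i).$$
During the flow, (6) and (9) give $G_i\le(\rho_2+2\rho_3)\beta_iM_i$, and hence $P_i\le\varepsilon V_i$. We track $\Theta$ through the steps.

*Step 1.* Adding $r_i$ to $x_i$ and $b_i$, together with the jump of $y_i$, leaves $p_i$ fixed and changes $q_i$ by $y_i(t)-y_i(t-1)-r_i$. By (9), $G_i$ rises by at most $J_i$, so $P_i$ does not increase.

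If now $x_i>M_i$, carry out the rest of the step continuously. First let $x_i'=-1$ and $b_i'=\varepsilon$ until $x_i=M_i$ or $p_i=0$. The sum $x_i+b_i/\varepsilon$ is constant. Since $q_i\le p_i$ and $p_i>0$, (7) gives $\xi_i\le1$. Thus $\psi_i'=A(\xi_i)\le0$ by (8) and Lemma IV.3.

If $p_i$ reaches $0$ first, lower $x_i=b_i$ together to $M_i$. Here $q_i\le0$, so $\psi_i=0$ and $G_i$ decreases. In either case we reach the state prescribed by Step 1 without increasing $\Theta$.

*Step 2.* A purchase costs $\pi_iV_i\ln(w_i/\pi_i)\le V_i(w_i-\pi_i)$. Since $P_i\ge0$, the potential $\Theta$ falls by at least this amount.

*Step 3.* From $0\le P_i\le\varepsilon V_i$ and (5),

$$
(V_i+P_i)w_i'\le(1+\varepsilon)w_ic_i-w_i\nu_i-(w_i-\delta)h_i.
$$

Sum this over $i$, add (10) with weights $w_i$, and apply Lemma IV.4. The terms in $c_i$ and $d_i(y_i)$ cancel, leaving

$$
\Theta'+(1+\varepsilon)F(x)+\sum_iw_i\nu_i\le\rho_1F(y)+\sum_i\big(w_iv_i^*+\delta h_i\big).
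$$

We have $w_i\nu_i=\pi_i\nu_i$, $w_i\le\pi_i$ and $\tilde g(y)\le g(y)$. By Lemma IV.2, the algorithm's cost in the slot plus the change in $\Theta$ is at most the benchmark's cost in the slot plus $\delta\sum_ih_i$.

Initially $\Theta\le2w_0\sum_iV_i$, and always $\Theta\ge0$. Summing over the slots proves the theorem. ∎

**Corollary IV.5.** *Suppose there are no offsets.*

*(a) For $0<\delta\le1/2$, Theorem IV.1 holds with*
$$\rho_1=1+O(\varepsilon),\qquad\rho_2=O\Big(\frac{\log N}\varepsilon+\frac1{\varepsilon^2}\Big),\qquad Z_i=O\Big(\frac{(B_i+\rho_2\beta_iM_i)\log(1/\delta)}\varepsilon\Big).$$

*(b) For $N\ge55$, there is $\Gamma=\ln N+O(\sqrt{\ln N})$ with the following property. Let $C^*$ be the uninflated offline optimum with harvest $h$ and stores $B$. Algorithm 1, run with harvest $\Gamma h$ and parameter $\Gamma B$, satisfies*
$$C\le\Gamma C^*+\delta\Gamma\sum_{t,i}h_i(t)+\text{const}.$$

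*Proof.* For (a), take $\eta=\varepsilon$. For (b), take $\eta=1/\varepsilon=\sqrt{\ln N}$ and $\Gamma=\max\{\rho_1,\rho_2\}$. Multiplying the store levels and purchases of an offline solution by $\Gamma$ gives a feasible benchmark solution of at most $\Gamma$ times the cost. ∎

In part (a), the factors on operational energy and on the offline store are independent of $N$. The number of sites affects only the switching terms.

## V. Switching Cost Offset with a Stored Surplus

We now return to (1). An online algorithm has *surplus* $\sigma$ if, besides the offset $r_i(t)$, it receives $\sigma r_i(t)$ free activations that it may store at site $i$. In the model of Section III, this is the case $d=0$, $\pi=1$ and $h_i(t)=\sigma\beta_ir_i(t)$, with $g_t$ the indicator of the demand constraint. The offline optimum remains that of (1), with no surplus and no store.

**Theorem V.1.** *Let $\sigma\in(0,1]$, $\delta\in[0,1)$ and $L_N=5\ln N+23$. For problem (1) with non-decreasing convex Lipschitz costs, there is a deterministic online algorithm with surplus $\sigma$ such that*

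$$
C\le\max\Big\{L_N,\frac{52}\sigma\Big\}\,\mathrm{OPT}+\delta\sigma\sum_{t,i}\beta_ir_i(t)+24L_N\sum_i\beta_iM_i.
$$

*Its stores start empty and have size at most $\beta_iM_i\big(1+12L_N\ln(1/\delta)\big)$, unlimited if $\delta=0$.*

*For fixed $\sigma$ and unlimited stores, there is also an algorithm with competitive ratio $\ln N+O(\sqrt{\ln N})$ as $N\to\infty$.*

*Proof.* Apply Theorem IV.1 with $B=0$, $w_0=1$ and $\eta=\kappa/(\varepsilon\sigma)$. Then $\rho_3=\sigma$, so the harvest exactly covers the benchmark's extra energy use. It follows that
$$\mathrm{OPT}_\rho(0)\le\max\{\rho_1,\rho_2\}\,\mathrm{OPT}.$$
For $\varepsilon=1/3$, we have $\kappa=4$, $V_i=12\rho_2\beta_iM_i$ and

$$
\rho_1=4+\frac{48}\sigma\le\frac{52}\sigma,\qquad\rho_2=4\Big(1+\frac\sigma{12}\Big)\big(\ln(3N)+4\big)\le L_N.
$$

For $\varepsilon=1/\sqrt{\ln N}$, we have $\rho_1=O(\sqrt{\ln N}/\sigma)$ and $\rho_2=\ln N+O(\sqrt{\ln N})$. ∎

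Suppose that, as in [1], one knows positive bounds with $f_{i,t}(s)\ge e_0s$, $D(t)\ge D_{\min}$ and $r_i(t)\le r_{\max}$. Then any $\delta\le e_0D_{\min}/(r_{\max}\sum_i\beta_i)$ makes the middle term at most $\mathrm{OPT}$. Finite stores therefore suffice, and these parameters enter only the store size, logarithmically.

The next theorem gives matching lower bounds on the ratio. It holds even if the algorithm may store all of its $(1+\sigma)r_i(t)$ free activations. Let $H_N=\sum_{j=1}^N1/j$.

**Theorem V.2.** *Let $\beta_i=M_i=1$ and let the operational costs be linear. Consider any online algorithm, possibly randomized, with surplus $\sigma\ge0$ and finite initial store levels.*

*(a) Its competitive ratio is at least $H_N$.*

*(b) Its competitive ratio is at least $1/(4\sigma)$, and is infinite if $\sigma=0$.*

*(c) Suppose its stores have size $Z<\infty$ and, for some $\Gamma\ge1$, it guarantees $C\le\Gamma\,\mathrm{OPT}+\theta\sum_{t,i}r_i(t)+\text{const}$. Then $\theta\ge\frac14(5\Gamma)^{-2Z-3}$.*

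*Proof.* The costs and constraints are convex, so replacing random decisions by their expectations lets us assume that the algorithm is deterministic. Each construction repeats a phase many times, which makes additive constants and initial store levels negligible.

(a) There are no offsets. Total upward movement is at least total downward movement, so we may charge the algorithm for the latter instead.

In slots $j=1,\dots,N$ of a phase, the demand is $1$. Sites in a set $\mathcal A_j$ have unit cost $0$, and the others have unit cost $1$. The set $\mathcal A_1$ contains all sites, and $\mathcal A_{j+1}$ omits the member of $\mathcal A_j$ with the largest load in slot $j$. In slot $N+1$, the demand is $0$ and all unit costs are $1$.

The offline schedule uses the site in $\mathcal A_N$ and pays $1$. Let $l_j$ be the algorithm's load on $\mathcal A_j$ in slot $j$. Its operational cost in that slot is at least $(1-l_j)^+$. The site omitted next has load at least $l_j/|\mathcal A_j|$, which must be switched off or paid for in slot $N+1$. The phase therefore costs at least $\sum_j1/|\mathcal A_j|=H_N$.

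For (b) and (c), we use one site whose unit cost is at most $1$, and write a slot as (demand, unit cost, offset). Any other sites get unit cost $2$ and no offset. Moving their load to the first site, up to its capacity, does not increase the cost, so they can be ignored.

(b) Fix $c\in(0,1]$. A phase consists of the slots
$$(1,0,1),\quad(0,c,0),\quad(X,0,0),\quad(0,1,0),$$
where $X$ is an independent Bernoulli variable with mean $c$. The offline schedule stays on in the second slot exactly when $X=1$, at expected cost $c^2$.

For the algorithm, the activations in the first slot and the operational cost of the preceding slot sum to $1$. If it keeps load $s$ in the second slot, it pays $cs$ there and makes at least $c(1-s)$ expected activations in the third. It receives $1+\sigma$ free activations per phase, so its long-run expected cost per phase is at least $c-\sigma$.

The ratio is thus at least $(c-\sigma)/c^2$. Take $c=2\sigma$ if $0<\sigma\le1/2$, and let $c\to0$ if $\sigma=0$. For $\sigma>1/2$, the claim follows from (a).

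(c) Let $J=\lceil2Z\rceil+2$ and $c_j=(5\Gamma)^{j-J-1}$. A phase starts with $(1,0,1)$. For $j=1,\dots,J$, present $(0,c_j,0)$. If the algorithm keeps load at least $1/2$, end the phase. Otherwise present $(1,0,0)$ and continue.

If the phase is ended at step $j$, the algorithm pays at least $c_j/2$, while the offline schedule pays $\sum_{k<j}c_k\le c_j/(4\Gamma)$. If it is never ended in this way, the algorithm makes at least $J/2\ge Z+1$ activations after the only offset, and so pays at least $1$. The offline schedule then pays $\sum_{k\le J}c_k\le1/(4\Gamma)$.

In both cases the algorithm's cost exceeds $\Gamma$ times the offline cost by at least $c_1/4$. Each phase has total offset $1$, so $\theta\ge c_1/4\ge\frac14(5\Gamma)^{-2Z-3}$. ∎

Theorems V.1 and V.2 show that the optimal ratio with unlimited stores is $\Theta(\log N+1/\sigma)$, and $(1+o(1))\ln N$ for fixed $\sigma$. They also show that the unaugmented problem (1) has no ratio depending on $N$ alone, in agreement with the belief stated in [1].

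## VI. Limits of the General Guarantee

We now examine the trade-offs in Corollary IV.5(a). The proof of the following theorem is in the Appendix.

**Theorem VI.1.** *Let $\beta_i=M_i=1$, $\delta\in(0,1)$ and $\rho_1=1+\alpha$ with $0<\alpha\le1/8$. Suppose a possibly randomized online algorithm, with stores $Z_i$ and finite initial levels, guarantees $C\le\mathrm{OPT}_\rho(B)+\text{const}$ on all inputs with $r=h=0$ and prices in $[\delta,1]$. Then*

$$
\rho_2\ge\frac{\lfloor\log_2N\rfloor}{30\alpha}\qquad\text{and}\qquad Z_i\ge\frac{B_i}2\Big\lfloor\frac{\ln(1/\delta)}{9\alpha}\Big\rfloor\quad\text{for all }i.
$$

Thus, for small $\varepsilon$, the factor $\rho_2$ in Corollary IV.5(a) is optimal up to a constant when $\ln N\ge1/\varepsilon$. The store size is optimal up to a constant when $B_i\ge\rho_2\beta_iM_i$ and the lowest price is $\delta\le1/4$.

## VII. Conclusion

We studied right-sizing with convex costs and a switching cost offset. A surplus $\sigma$ and unlimited storage change the best parameter-free competitive ratio from infinite to $\Theta(\log N+1/\sigma)$, and neither resource suffices alone. The same algorithm handles load balancing, right-sizing and storage together under adversarial inputs.

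The algorithm is specified by a continuous-time flow, and we have not analyzed its running time or tested it on traces. For the offset problem, the store sizes in Theorems V.1 and V.2(c) agree in their logarithmic dependence on the additive loss, but not in their dependence on $N$ and $\sigma$. Lossy stores and integral server counts are also left open.

## Appendix

**Existence of the flow.** We use the following form of the viability theorem [19, Ch. 4]. Let $\mathcal K\subset\mathbb R^n$ be compact and convex. Let $\mathcal F$ be an upper semicontinuous set-valued map on $\mathcal K$ with non-empty compact convex values. If $\mathcal F$ meets the tangent cone of $\mathcal K$ at every point, then from every point of $\mathcal K$ the inclusion $X'\in\mathcal F(X)$ has an absolutely continuous solution that stays in $\mathcal K$ for all time.

Let $w_i^0$ be the value of $w_i$ after Step 2, and put $w_i^-=w_i^0e^{-h_i/V_i}>0$. Temporarily replace $w_i$ by $\max\{w_i,w_i^-\}$ in all denominators. Let $\mathcal K$ be the polytope given by the non-strict inequalities in (6). It contains the state after Step 2.

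Let $\nu_i$ range over $[0,c_{\max}]$ when $w_i=\pi_i$ and be $0$ otherwise, where $c_{\max}$ bounds all possible $c_i$ on $\mathcal K$. For a fixed state, the right-hand side of (5) is affine in $(\gamma,a,\nu)$. These range over uniformly bounded convex sets with closed graph. The resulting map is therefore upper semicontinuous with compact convex values.

It remains to check the faces of $\mathcal K$.

- At $b_i=0$, convexity and $\varphi_i(0)=0$ give $\gamma_ip_i\ge\varphi_i(x_i)$, so $b_i'\ge0$.
- At $p_i=0$, we have $x_i'\ge0\ge b_i'$.
- At $x_i=2M_i$, we have $a_i=\chi_i=0$, so $x_i'\le0$.
- At $w_i=\delta<\pi_i$, we have $w_i'\ge0$.
- At $w_i=\pi_i$, the choice $\nu_i=c_i$ gives $w_i'\le0$, with equality if $\pi_i=\delta$.

A solution thus exists, and it is Lipschitz because the right-hand side is bounded. Filippov's selection lemma [19, Ch. 1] provides measurable $\gamma,a,\nu$ that realize it. Whenever $w_i<\pi_i$, we have $V_iw_i'\ge-w_ih_i$. Hence $w_i\ge w_i^-$ throughout the unit interval, and the change of denominators has no effect. ∎

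**Proof of Lemma IV.3.** The function $R$ increases on $(0,1]$ and decreases afterwards, with $R(\tau)=0$ and $R(1)=1/\varepsilon+\tau$. So $R\ge0$ on $[\tau,1]$, and $\lambda\varepsilon R\le(1-\varepsilon)(1+\varepsilon\tau)\le1$ everywhere. Also $A(1)<0$ and $A'(\xi)=1+\varepsilon-\varepsilon/\xi\le1+\varepsilon$, which proves the third claim.

The remaining inequality is equivalent to

$$
\Delta(\xi):=\varepsilon R(\xi)-\frac{\xi-\tau}{\varepsilon+\lambda\xi}\ge0\qquad\text{on }[\tau,1].
$$

We have $\Delta(\tau)=0$ and $\Delta(1)=(1+\varepsilon)\tau>0$. The derivative $\Delta'(\xi)$ has the sign of $k(\xi)-1-\lambda\tau/\varepsilon$, where
$$k(\xi)=\frac{(1-\xi)(\varepsilon+\lambda\xi)^2}\xi.$$
The function $k$ is decreasing on $(0,\varepsilon/\lambda]$. On $[\varepsilon/\lambda,1]$, it is at most $4\lambda^2\xi(1-\xi)<1$. So $\Delta'$ changes sign at most once, from positive to negative, and the minimum of $\Delta$ is attained at an endpoint. ∎

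**Proof of Theorem VI.1.** As in Theorem V.2, we may assume that the algorithm is deterministic, and we compare long-run expected costs.

*The bound on $\rho_2$.* Let all prices and demands be $1$, and let $d=0$. Label the sites with strings of $k=\lfloor\log_2N\rfloor$ bits, using every string at least once. A phase has $k$ stages of $n=\lceil1/(12\alpha^2)\rceil$ slots each. In each slot of stage $j$, draw a fair bit. Sites whose $j$-th bit equals it have unit cost $1$, and the others have unit cost $0$.

Charge the algorithm for downward instead of upward movement. At a site with unit cost $1$, it pays
$$s_i(t)+\big(s_i(t-1)-s_i(t)\big)^+\ge s_i(t-1).$$
Its expected cost is therefore at least $1/2$ in every slot after the first.

In each phase, the benchmark activates a site whose $j$-th bit is the less frequent draw of stage $j$, for every $j$. A sum of $n$ random signs has second moment $n$ and fourth moment at most $3n^2$. By Hölder's inequality, its expected absolute value is at least $\sqrt{n/3}$. Hence

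$$
\frac{kn}2\le\rho_2+(1+\alpha)\frac k2\Big(n-\sqrt{n/3}\Big).
$$

It follows that

$$
\rho_2\ge\frac k2\Big(\sqrt{n/3}-\alpha n\Big)\ge\frac k2\Big(\frac1{12\alpha}-\alpha\Big)\ge\frac k{30\alpha}.
$$

*The bound on $Z_i$.* Fix a site, omit its index, and let $J=\lfloor\ln(1/\delta)/(9\alpha)\rfloor$. We may assume that $J\ge1$ and $Z<\infty$. Set $f=g=0$. This site has the constant draw $d=B/\rho_1$, and the other sites have none.

Its price follows a stationary Markov chain on the levels
$$\delta\Big(\frac{1+4\alpha}{1-4\alpha}\Big)^j,\qquad j=0,\dots,J.$$
These lie in $[\delta,1]$, because $\ln\frac{1+4\alpha}{1-4\alpha}\le9\alpha$ for $\alpha\le1/8$. The chain moves up with probability $\frac12-2\alpha$ and down with probability $\frac12+2\alpha$, staying in place when a move would leave the range.

At price $\pi$, the expected rise is $4\alpha\pi$ except at the top, and the expected fall is $4\alpha\pi$ except at the bottom. By detailed balance, each level times its stationary probability equals the same number $\mu$.

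By (2) and summation by parts, the algorithm pays at least
$$\sum_t\pi(t)\frac B{\rho_1}-\sum_tz(t)\big(\pi(t+1)-\pi(t)\big)-Z.$$
The price has positive drift only at the bottom level. The long-run expected cost per slot is therefore at least
$$\mu\Big(\frac{(J+1)B}{\rho_1}-4\alpha Z\Big).$$

The benchmark needs $B$ units per slot, and it can buy those for slot $t+1$ at price $\min\{\pi(t),\pi(t+1)\}$. Its expected cost per slot is then $\mu B(J+1-4\alpha J)$. Comparing the two costs and using $1-1/\rho_1\le\alpha$ gives

$$
Z\ge B\Big(J-\frac{J+1}4\Big)\ge\frac{BJ}2.\qquad\blacksquare
$$
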